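\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf The optimal exponent in normalized dynamic survival extropy:
sharp ageing bounds and the range of a test for exponentiality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifetime has increasing normalized dynamic survival extropy (INDSE) when the
square of its survival function has decreasing mean time to failure under age
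replacement. Replacing the square by a power $k\ge1$ gives classes $\Cl_k$ that
grow with $k$. We determine how far $k$ can be raised. The test of Kandpal and
Gupta, designed for $k=2$, is consistent against all non-exponential members of
$\Cl_k$ if and only if $k\le4$. For ageing properties, the exponent $2$ is
critical. Every INDSE lifetime dominates the exponential law with the same mean
in third-order stochastic dominance, belongs to the Laplace class, and has
coefficient of variation $\CV\le1$. All three conclusions fail on $\Cl_k$ for
every $k>2$. For $1<k\le2$, the exponential moment inequality of order $\beta>1$
holds on $\Cl_k$ if and only if $1/k+1/\beta\ge1$. For $k\ge2$, we find the
largest coefficient of variation in $\Cl_k$. Finally, we find the largest
Kolmogorov distance between an INDSE law with given $\CV$ and the exponential
law with the same mean. It behaves like $\{4(1-\CV^2)\}^{1/4}$ as $\CV\to1$. One
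explicit family shows that all these results are sharp.
\end{abstract}

\section{Introduction}

\citet{lad} studied extropy as a dual of Shannon entropy. Let $X$ be a lifetime
with distribution function $F$, where $F(0)=0$, and survival function $\bar F$.
\citet{jahan} defined its cumulative residual extropy as
$\xi J(X)=-\frac12\int_0^\infty\bar F^2(x)\dd x$. \citet{kg} evaluated this
measure under replacement at age $t$ and obtained the normalized dynamic
survival extropy
\[
 \eta(t)=-\frac12\,\frac{\int_0^t\bar F^2(x)\dd x}{1-\bar F^2(t)}.
\]
They called $F$ INDSE when $\eta$ is increasing, and tested exponentiality
against this class by estimating $\Delta(F)=\E X-3\E\min(X_1,X_2,X_3)$, where
the $X_i$ are independent copies of $X$. The square in $\eta$ is inherited from
extropy, so it is natural to ask whether a larger exponent would serve as well.

\begin{definition}
For real $k\ge1$, the class $\Cl_k$ consists of the life distributions for which
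\[
 \lambda_k(t)=\frac{1-\bar F^k(t)}{k\int_0^t\bar F^k(x)\dd x}
\]
is non-decreasing on $(0,\infty)$.
\end{definition}

Since $\eta=-1/(4\lambda_2)$, the class $\Cl_2$ is the INDSE class. We allow
atoms and weak monotonicity; Remark \ref{rem:smooth} shows that this affects no
threshold or best constant. Throughout, $\mu$ and $\sigma^2$ are the mean and
variance of $X$, $\CV=\sigma/\mu$, and $Z$ is a standard exponential variable.

The class $\Cl_1$ is the decreasing mean time to failure (DMTTF) class, studied
by \citet{klefsjoTTT}, \citet{knopik} and \citet{kayid}. Its members are new
better than used in expectation (NBUE), and the following inclusions are known:
\begin{equation}\label{chain}
 \Cl_1\subset\mathrm{NBUE}\subset\mathrm{HNBUE}\subset\mathcal H_3
 \subset\mathcal L\subset\{\CV\le1\}.
\end{equation}
Here the harmonic NBUE class, HNBUE, requires $\E g(X)\le\E g(\mu Z)$ for all
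convex $g$. The class $\mathcal H_3$ requires third-order stochastic dominance
over $\mu Z$, that is,
\[
 \E(x-X)_+^2\le\E(x-\mu Z)_+^2\qquad\text{for all }x\ge0.
\]
Ageing notions of this kind were considered by \citet{dks}. The Laplace class
$\mathcal L$ of \citet{klefsjoL} requires $\E e^{-\theta X}\le1/(1+\theta\mu)$
for all $\theta\ge0$; see also \citet{klar}. \citet{brownge} bounded the
Kolmogorov distance from an NBUE law to the exponential law, and \citet{daley}
found the tight bound, which is of order $(1-\CV^2)^{1/2}$.

For an INDSE lifetime, these results apply to $\min(X_1,X_2)$, and they do not
transfer directly to $X$. Passing from a system back to its components is called
reversed preservation, and \citet{liyam} studied it for several negative ageing
classes. Here ordinary reversed preservation fails, because $\Cl_k$ is not
contained even in HNBUE when $k>1$.

In this paper, we show that the last three classes in \eqref{chain} nevertheless
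contain $\Cl_k$ exactly when $k\le2$. Thus the inclusions known for $k=1$ extend
to the exponent of extropy and no further. To our knowledge, they were not known
for any $k>1$. The proofs follow a path from the exponential law to $F$, along
which the relevant functionals are monotone. We describe the path by the total
time on test transform of $\bar F^k$, a classical tool for ageing classes
\citep{klefsjoTTT}.

Section \ref{sec:test} gives the exact range of consistency of the test of
\citet{kg}. Section \ref{sec:ageing} proves the dominance and moment
inequalities for $k\le2$. Section \ref{sec:var} gives the sharp variance bound
for $k\ge2$. Section \ref{sec:approx} contains the INDSE counterpart of Daley's
bound and a consequence for power. We first set up the path and the extremal
examples.

Put $Q(z)=\inf\{x\ge0:\bar F(x)\le e^{-z}\}$ for $z>0$. We may take $X=Q(Z)$,
and $Q(Z/j)$ has survival function $\bar F^j$. For real $j\ge1$, let
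\[
 M_j=j\int_0^\infty\bar F^j(x)\dd x=j\,\E Q(Z/j).
\]
Thus $M_1=\mu$, $M_2=-4\xi J(X)$, and $M_j=j\E\min(X_1,\dots,X_j)$ for integer
$j$. For fixed $k$ and $s>0$, define
\[
 \phi(s)=k\int_0^{Q(s)}\bar F^k(x)\dd x=k\,\E Q\big(\min(Z/k,s)\big),\qquad
 m(s)=\frac{\phi(s)}{1-e^{-ks}},\qquad a(s)=\frac{e^{ks}-1}{k}.
\]

\begin{lemma}\label{lem:m}
\begin{itemize}
\item[(a)] $F\in\Cl_k$ if and only if $m$ is non-increasing.
\item[(b)] If $F\in\Cl_k$, then $Q$ and $m$ are locally Lipschitz on
$(0,\infty)$, and
\begin{equation}\label{ode}
 Q'=m+am'\quad\text{a.e.}
\end{equation}
The difference $sm(s)-Q(s)$ is non-negative and tends to $0$ as $s\downarrow0$.
Also $Q(z)\le Q(1)+m(1)z$ and $m(\infty)=M_k$. If $m$ is constant, then $F$ is
exponential.
\item[(c)] $\Cl_j\subset\Cl_k$ for $1\le j<k$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\bar F(Q(s))\le e^{-s}\le\bar F(Q(s)-)$, we have
$\lambda_k(Q(s)-)\le1/m(s)\le\lambda_k(Q(s))$. If $F\in\Cl_k$ and $s<s'$, this
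gives $m(s')\le m(s)$ when $Q(s)<Q(s')$. When $Q(s)=Q(s')$, the same inequality
follows from $\phi(s)=\phi(s')$.

For any $F$ and $s<s'$,
\[
 ke^{-ks'}\{Q(s')-Q(s)\}\le\phi(s')-\phi(s)\le ke^{-ks}\{Q(s')-Q(s)\}.
\]
Hence, whenever $Q$ is locally Lipschitz,
\begin{equation}\label{phi}
 \phi(s)=kQ(0+)+k\int_0^se^{-kz}Q'(z)\dd z,
\end{equation}
and differentiating $\phi=(1-e^{-ks})m$ gives \eqref{ode}.

Now let $m$ be non-increasing. Then
$\phi(s')-\phi(s)\le m(s)(e^{-ks}-e^{-ks'})$, so $\phi$, $m$ and $Q$ are locally
Lipschitz. If $\bar F(t)=e^{-s}\in(0,1)$, continuity gives $Q(s)=t$, and so
$\lambda_k(t)=1/m(s)$. Also $\lambda_k=0$ where $\bar F=1$, and
$\lambda_k=1/M_k=1/m(\infty)$ where $\bar F=0$. This proves (a). As
$s\downarrow0$, we have $sm(s)\to Q(0+)$. Moreover $(sm-Q)'=(s-a)m'\ge0$ and
$Q'\le m$. These facts give the rest of (b).

For (c), let $F\in\Cl_j$, and write $m_j,m_k$ for the two versions of $m$. Fix
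$s$. Consider the signed measure on $[0,s]$ with mass $Q(0+)$ at $0$ and density
$e^{-jz}\{Q'(z)-m_j(s)\}$. By \eqref{phi}, it gives each interval $[0,z]$ the
mass $(1-e^{-jz})\{m_j(z)-m_j(s)\}/j\ge0$. Its integral of the positive
decreasing function $e^{-(k-j)z}$ is therefore non-negative, which means that
$m_k(s)\ge m_j(s)$. Thus $m_k\ge Q'$ a.e., and \eqref{ode} gives $m_k'\le0$.
\end{proof}

In particular, all moments are finite in $\Cl_k$. The log-logistic laws, which
\citet{kg} list among their examples, are therefore not INDSE.

For $F\in\Cl_k$ and $s,\varepsilon>0$, define
\begin{align*}
 Q_s(z)&=Q(\min(z,s))+m(s)(z-s)_+,\qquad X^{(s)}=Q_s(Z),\\
 Q^\varepsilon(z)&=m(\varepsilon)\min(z,\varepsilon)
   +Q(\max(z,\varepsilon))-Q(\varepsilon).
\end{align*}
By \eqref{phi}, their $m$-functions are $m(\min(z,s))$ and
$m(\max(z,\varepsilon))$. Hence both define members of $\Cl_k$, and
$M_k(X^{(s)})=m(s)$. We say that $Q$-functions converge \emph{tamely} if they
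converge pointwise and are bounded by a common multiple of $1+z$. By Lemma
\ref{lem:m}, $Q_s\to Q$ tamely as $s\to\infty$, and $Q^\varepsilon\to Q$ tamely
as $\varepsilon\to0$. Every functional to which we apply the next lemma is
tamely continuous, by dominated convergence.

\begin{lemma}\label{lem:path}
Let $\Phi$ be a tamely continuous functional on $\Cl_k$ that vanishes at
exponential laws. Suppose that $s\mapsto\Phi(X^{(s)})$ is non-decreasing for
every member of $\Cl_k$. Then $\Phi(X)\ge\Phi(X^{(s)})\ge0$ for every member and
every $s>0$.
\end{lemma}

\begin{proof}
The first inequality follows from monotonicity and
$\Phi(X^{(s)})\to\Phi(X)$. Apply it to $Q^\varepsilon$ with $s=\varepsilon$. The
path is then at the exponential variable $m(\varepsilon)Z$, so
$\Phi(Q^\varepsilon(Z))\ge0$. Letting $\varepsilon\to0$ shows that $\Phi\ge0$ on
all of $\Cl_k$.
\end{proof}

By \eqref{ode}, the map $s\mapsto Q_s(z)$ is locally Lipschitz, and
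\begin{equation}\label{flow}
 \partial_sQ_s(z)=m'(s)\{a(s)+z-s\}I(z>s)\quad\text{a.e.}
\end{equation}
Locally in $s$, this is $O(1+z)$. Thus the expectations considered below are
locally Lipschitz in $s$, and Fubini's theorem allows us to differentiate them
a.e.\ under the expectation sign. For example, the lack of memory of $Z$ gives
\begin{equation}\label{dM}
 \frac{\mathrm d}{\mathrm ds}M_j(X^{(s)})=m'(s)e^{-js}\{1+ja(s)\}.
\end{equation}
At a given $s$, we use the notation
\[
 q=e^{-s},\qquad \mu_s=\E X^{(s)},\qquad W=\frac{X^{(s)}}{m(s)},\qquad
 t=\frac{Q(s)}{m(s)},\qquad u=\E W,
\]
and we write $G$ for the survival function of $W$. For $0\le y\le1$, put
$c(y)=(1-y^k)/k$ and $v(y)=y+c(y)$. The definitions and Lemma \ref{lem:m} give
\begin{equation}\label{local}
 0<t\le s,\qquad q\le G\le1\ \text{on }[0,t),\qquad
 \int_0^tG^k=c(q),\qquad \int_0^tG=u-q.
\end{equation}

\begin{example}\label{ex:Y}
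For $0<y\le1$, let $Y_{k,y}=c(y)+(Z+\log y)_+$, and let $Y_{k,0}=1/k$. This
lifetime has an atom of mass $p=1-y$ at $c(y)$, followed by an exponential tail.
Laws of this shape are familiar from extremal problems for the NBUE class. Here
\[
 m(s)=\max\Big\{1,\frac{1-y^k}{1-e^{-ks}}\Big\},
\]
so the law is in $\Cl_k$. It satisfies
\begin{equation}\label{Ymom}
 \mu=v(y),\qquad\sigma^2=y(2-y),\qquad M_j=jc(y)+y^j,\qquad M_k=1.
\end{equation}
As $p\to0$, we have $c(y)=p-\frac12(k-1)p^2+O(p^3)$, and hence
\begin{equation}\label{Yexp}
 M_j=1+\tfrac12j(j-k)p^2+O(p^3),\qquad ye^{c(y)}=1-\tfrac12kp^2+O(p^3).
\end{equation}
\end{example}

\begin{remark}\label{rem:smooth}
The function $m$ is linear in $Q$, and it is strictly decreasing for
$Q(z)=\sqrt z$. For any member of $\Cl_k$, the function
$Q^\varepsilon(z)+\varepsilon\sqrt z$ therefore defines a law with a positive
density on $(0,\infty)$ and strictly increasing $\lambda_k$. These functions
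converge tamely to $Q$. So the counterexamples below can be chosen with these
additional properties, and the extremal values can be approached by such laws.
\end{remark}

\section{An exact range of consistency}\label{sec:test}

\subsection{Test statistic}

Let $X_1,\dots,X_n$ be a random sample from $F$. For integers $1\le i<j\le n$,
put
\[
 \widehat M_j=j\binom nj^{-1}\sum_{l_1<\dots<l_j}\min(X_{l_1},\dots,X_{l_j}),
 \qquad T_{ij}=\frac{\widehat M_i-\widehat M_j}{\bar X}.
\]
Fix $\alpha\in(0,1)$. We reject exponentiality when $T_{ij}$ is below its null
$\alpha$-quantile. The statistic $T_{13}$ is the statistic $\widehat\Delta^*$ of
\citet{kg}, in its order statistic form. The statistic $T_{12}$ is equivalent to
the total time on test statistic used by \citet{hp}.

\subsection{Consistency}

\begin{theorem}\label{thm:M}
Let $k\ge1$ and $1\le i<j$ be real. The inequality $M_i\le M_j$ holds throughout
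$\Cl_k$ if and only if $k\le i+j$. In that case, equality holds only for
exponential laws.
\end{theorem}

\begin{proof}
For sufficiency, we may take $k=i+j$ by Lemma \ref{lem:m}(c). Then
$e^{-is}(1+ia)=(je^{-is}+ie^{js})/k$, and the same formula holds with $i$ and
$j$ interchanged. By \eqref{dM},
\[
 \frac{\mathrm d}{\mathrm ds}(M_j-M_i)(X^{(s)})
 =-\frac{2m'(s)}k\,(i\sinh js-j\sinh is).
\]
The last factor is positive, because $\sinh x/x$ is strictly increasing. Lemma
\ref{lem:path} gives $M_j\ge M_i$. Equality forces $m'=0$ a.e., and then $F$ is
exponential. If $k>i+j$, then \eqref{Yexp} shows that $Y_{k,1-p}$ has
\[
 M_j-M_i=\tfrac12(j-i)(i+j-k)p^2+O(p^3)<0
\]
for small $p>0$.
\end{proof}

\begin{corollary}\label{cor:test}
The test based on $T_{ij}$ is consistent against every non-exponential member of
$\Cl_k$ if and only if $k\le i+j$. For $k>i+j$, its power tends to $0$ at some
member of $\Cl_k$. In particular, the exact range for $\widehat\Delta^*$ is
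$k\le4$.
\end{corollary}

\begin{proof}
The law of large numbers for $U$-statistics gives $T_{ij}\to(M_i-M_j)/\mu$
almost surely. Under the null hypothesis this limit is $0$, so the critical
values tend to $0$. Now apply Theorem \ref{thm:M}.
\end{proof}

\section{Ageing properties}\label{sec:ageing}

\subsection{Comparison with the exponential distribution}

The HNBUE inequality for all convex functions is lost as soon as $k>1$. For
$k\le2$, it survives for convex functions whose curvature grows no faster than
that of $x^r$, where $r$ is the exponent conjugate to $k$.

\begin{theorem}\label{thm:dom}
Let $1<k\le2$, $r=k/(k-1)$ and $F\in\Cl_k$. Let $g\in C^2[0,\infty)$ be convex,
with $x^{2-r}g''(x)$ non-increasing on $(0,\infty)$. Then
\[
 \E g(X/\mu)\le\E g(Z).
\]
\end{theorem}

\begin{proof}
The assumptions imply that $g$, $g'$ and $g''$ grow at most polynomially. By
Lemma \ref{lem:path}, it suffices to show that $\E g(X^{(s)}/\mu_s)$ is
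non-increasing in $s$. At a given $s$, put $h(x)=g'(x/u)$. By \eqref{flow} and
\eqref{dM},
\[
 \frac{\mathrm d}{\mathrm ds}\E g(X^{(s)}/\mu_s)=\frac{qm'}{u\mu_s}\,D,\qquad
 D=u\,\E[(a+Z)h(t+Z)]-(1+a)\,\E[Wh(W)].
\]
Since $m'\le0$, we need to prove $D\ge0$. Let
\[
 b=\E[W;Z\le s]=u-q(1+t)=\int_0^t(G-q).
\]
On $\{Z\le s\}$ we have $0\le W\le t$, and $h$ is non-decreasing. Therefore
\[
 \E[Wh(W)]\le b\,h(t)+q\,\E[(t+Z)h(t+Z)].
\]
Put $H=\E h(t+Z)$, $I_0=\E h'(t+Z)\ge0$ and $I_1=\E[Zh'(t+Z)]\ge0$. Integration
by parts gives $h(t)=H-I_0$ and $\E[Zh(t+Z)]=H+I_1$. On substitution the terms
in $H$ cancel, and we obtain
\begin{equation}\label{D}
 D\ge b(1+a)I_0-\{q(a-t)-b\}I_1.
\end{equation}

We first bound the coefficient of $I_1$. By \eqref{local},
$a=c(q)/q^k=\int_0^t(G/q)^k$. The convex function $x\mapsto(x/q)^k-1$ lies below
its chord on $[q,1]$, so
\[
 q(a-t)=q\int_0^t\{(G/q)^k-1\}\le q\,\frac{q^{-k}-1}{1-q}\,b=\frac{ka}{e^s-1}\,b.
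\]
Since $x\coth x$ is increasing,
\[
 \frac1{e^s-1}+\frac12=\frac12\coth\frac s2\le\frac k2\coth\frac{ks}2
 =\frac1a+\frac k2.
\]
Thus $ka/(e^s-1)\le k+\frac12k(k-1)a\le k+(k-1)a$, where the last step uses
$k\le2$. It follows that
\begin{equation}\label{coef}
 q(a-t)-b\le(k-1)(1+a)b.
\end{equation}

We next compare $I_1$ with $I_0$. As $r\ge2$, the function
\[
 \omega(z)=z^{2-r}h'(t+z)=(1+t/z)^{r-2}\cdot(t+z)^{2-r}h'(t+z)
\]
is a product of two non-negative non-increasing functions. Using
$\Gamma(r)=(r-1)\Gamma(r-1)$, we get
\[
 I_1-(r-1)I_0=\int_0^\infty\{z-(r-1)\}\{\omega(z)-\omega(r-1)\}
 z^{r-2}e^{-z}\dd z\le0.
\]
Hence $(k-1)I_1\le I_0$. Together with \eqref{D} and \eqref{coef}, this gives
$D\ge0$.
\end{proof}

\subsection{Optimality of the exponents}

\begin{corollary}\label{cor:mom}
Let $1<k\le2$ and $\beta>1$. The inequality
\begin{equation}\label{mom}
 \E X^\beta\le\Gamma(\beta+1)\mu^\beta
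\end{equation}
holds throughout $\Cl_k$ if and only if $1/k+1/\beta\ge1$. This condition is
also necessary when $k>2$.
\end{corollary}

\begin{proof}
The condition means $\beta\le r$. For $2\le\beta\le r$, apply Theorem
\ref{thm:dom} to $g(x)=x^\beta$. For $1<\beta<2$, apply it to
$(x+\varepsilon)^\beta$ and let $\varepsilon\to0$.

Conversely, let $k>1$ be arbitrary, and put $y=1-p$ and $c=c(y)$. Then
\[
 \E Y_{k,y}^\beta=pc^\beta+ye^{c}\int_c^\infty x^\beta e^{-x}\dd x
 =ye^c\,\Gamma(\beta+1)+O(p^{\beta+1}).
\]
By \eqref{Yexp},
\[
 \frac{\E Y_{k,y}^\beta}{\Gamma(\beta+1)(\E Y_{k,y})^\beta}
 =1+\tfrac12\{\beta(k-1)-k\}p^2+o(p^2).
\]
If $1/k+1/\beta<1$, this exceeds $1$ for small $p>0$.
\end{proof}

\begin{theorem}\label{thm:critical}
For $k\ge1$, the following statements are equivalent:
\[
 \text{\rm(i) }k\le2;\qquad\text{\rm(ii) }\Cl_k\subset\mathcal H_3;\qquad
 \text{\rm(iii) }\Cl_k\subset\mathcal L;\qquad
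 \text{\rm(iv) }\CV\le1\text{ throughout }\Cl_k.
\]
Moreover, $\Cl_k\not\subset\mathrm{HNBUE}$ for every $k>1$.
\end{theorem}

\begin{proof}
Under (i), we have $\Cl_k\subset\Cl_2$. The function
$g(z)=\varepsilon^{-1}\int_x^{x+\varepsilon}(w-z)_+^2\dd w$ has a continuous,
non-negative and non-increasing second derivative. Applying Theorem
\ref{thm:dom} with exponent $2$ and letting $\varepsilon\to0$ gives (ii). The
identity
$e^{-\theta z}=\frac12\theta^3\int_0^\infty(x-z)_+^2e^{-\theta x}\dd x$ shows
that (ii) implies (iii). Expanding the Laplace transform to second order at
$\theta=0$ shows that (iii) implies (iv). Statement (iv) is \eqref{mom} with
$\beta=2$, so it implies (i) by Corollary \ref{cor:mom}. Finally, HNBUE laws
satisfy \eqref{mom} for all $\beta>1$, whereas \eqref{mom} fails on $\Cl_k$ for
$\beta>k/(k-1)$.
\end{proof}

\section{The case of exponents two and above}\label{sec:var}

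We now find by how much $\CV$ can exceed $1$ when $k>2$. The same result
strengthens the bound $\CV\le1$ at $k=2$. For $F\in\Cl_k$ we have
$1/k\le\mu/M_k\le1$, by $\bar F^k\le\bar F$ and Theorem \ref{thm:M}. The
function $v$ increases strictly from $1/k$ to $1$ on $[0,1]$.

\begin{theorem}\label{thm:var}
Let $k\ge2$ and $F\in\Cl_k$, and let $y\in[0,1]$ solve $v(y)=\mu/M_k$. Then
\[
 \sigma^2\le M_k^2\,y(2-y).
\]
Equality holds for every positive multiple of $Y_{k,y}$.
\end{theorem}

\begin{proof}
The equality statement follows from \eqref{Ymom}. Put $\nu=k-1\ge1$, and define
$\psi$ on $[1/k,1]$ by $\psi(v(y))=y(2-y)$. This function is continuously
differentiable, with
\[
 \psi'(v(y))=2\gamma(y),\qquad\gamma(y)=\frac{1-y}{1-y^\nu},\qquad
 \gamma(1)=\frac1\nu.
\]
Also put $w(y)=y+c(y)y^{-\nu}=(\nu y+y^{-\nu})/k$. The function $w$ is
decreasing on $(0,1]$, and $\gamma$ is non-increasing because $y^\nu$ is convex.
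Direct calculation gives
\begin{equation}\label{ident}
 v'(y)\gamma(y)=1-y,\qquad\{w(y)-v(y)\}\gamma(y)=\{w(y)-y\}(1-y).
\end{equation}

We apply Lemma \ref{lem:path} to $\Phi=M_k^2\psi(\mu/M_k)-\sigma^2$. Since
$q(1+a)=w(q)$, equations \eqref{flow} and \eqref{dM} give
\[
 \frac{\mathrm d\mu_s}{\mathrm ds}=m'w(q),\qquad
 \frac{\mathrm d}{\mathrm ds}\operatorname{Var}X^{(s)}
 =2mm'\{w(q)(1+t-u)+q\}.
\]
Now let $y$ denote the solution of $v(y)=u$. As $M_k(X^{(s)})=m(s)$, we obtain
\[
 \frac{\mathrm d}{\mathrm ds}\Phi(X^{(s)})=-2mm'K,\qquad
 K=w(q)\{1+t-u-\gamma(y)\}+q-y(2-y)+v(y)\gamma(y).
\]
It remains to prove $K\ge0$.

By \eqref{local}, the inequality $G\ge G^k$ gives $u\ge v(q)$, so $y\ge q$.
Integrating $G^k\ge1-k(1-G)$ over $[0,t]$ gives
$t\ge u-q+\{u-v(q)\}/\nu$. Hence $K\ge K_q(y)$, where
\[
 K_q(y)=w(q)\Big\{1-q+\frac{v(y)-v(q)}\nu-\gamma(y)\Big\}
 +q-y(2-y)+v(y)\gamma(y).
\]
By \eqref{ident}, $K_q(q)=0$. It is therefore enough to show that
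$K_q'(y)\ge0$ for $q<y<1$. We have
\[
 K_q'(y)=w(q)\Big\{\frac{v'(y)}\nu-\gamma'(y)\Big\}-(1-y)+v(y)\gamma'(y).
\]
The expression in braces is non-negative, and $w(q)\ge w(y)$. Differentiating
the second identity in \eqref{ident} gives
$(w-v)\gamma'=w'(1-y-\gamma)-(w-y)$. Thus, with all functions on the right
evaluated at $y$,
\[
 K_q'(y)\ge\frac{wv'}\nu-(1-y)-(w-v)\gamma'
 =w\Big(1+\frac{v'}\nu\Big)-1+w'\{\gamma-(1-y)\}=:L.
\]
Substituting $y=e^{-x}$ gives
\[
 kL=1-e^{-kx}+\frac k\nu(e^{\nu x}-1)-k(1-e^{-x})-\nu(e^x-1)
 -\frac{4\nu\sinh^2(x/2)}{e^{\nu x}-1}.
\]
Since $\sinh(\nu x/2)\ge\nu\sinh(x/2)$, the last fraction is at most
$2e^{-\nu x/2}\sinh(x/2)$. Therefore $kL\ge N(x)$, where
\[
 N(x)=1-e^{-kx}+\frac k\nu(e^{\nu x}-1)-k(1-e^{-x})-\nu(e^x-1)
 -e^{-(\nu-1)x/2}+e^{-kx/2}.
\]
Using $k=\nu+1$, we find $N(0)=N'(0)=N''(0)=0$. For $x\ge0$,
\begin{align*}
 N'''(x)&=k^3e^{-kx}+k\nu^2e^{\nu x}-ke^{-x}-\nu e^x
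   +\frac{(\nu-1)^3}8e^{-(\nu-1)x/2}-\frac{k^3}8e^{-kx/2}\\
 &\ge k^3e^{-kx}+\frac{k^3}8e^{\nu x}-\frac{3k^3}8e^{-x/2}
 \ \ge\ k^3\Big(\frac1{\sqrt2}-\frac38\Big)e^{-x/2}>0.
\end{align*}
Here we used $k\nu^2-\nu\ge\nu^3\ge k^3/8$ and $k\le k^3/4$, and then the
inequality of arithmetic and geometric means. Hence $N\ge0$, and $K\ge0$
follows.
\end{proof}

\begin{corollary}
For $k\ge2$,
\[
 \max_{F\in\Cl_k}\CV^2=\max_{0\le y\le1}\frac{y(2-y)}{\{y+(1-y^k)/k\}^2}.
\]
\end{corollary}

\begin{proof}
Divide the bound in Theorem \ref{thm:var} by $\mu^2=M_k^2v(y)^2$.
\end{proof}

\begin{corollary}\label{cor:var2}
Every INDSE lifetime satisfies
\[
 \sigma^2+\{\mu+4\xi J(X)\}^2\le\mu^2,
\]
with equality for all $Y_{2,y}$. An INDSE lifetime has $\CV=1$ only if it is
exponential.
\end{corollary}

\begin{proof}
For $k=2$, we have $y(2-y)=2v(y)-1$. Thus
$\sigma^2\le M_2(2\mu-M_2)=\mu^2-(M_2-\mu)^2$. If $\CV=1$, then $M_2=M_1$, and
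Theorem \ref{thm:M} applies.
\end{proof}

The last assertion does not follow from membership of $\mathcal L$, which
contains non-exponential laws with $\CV=1$ \citep{bs}.

\section{Exponential approximation and power}\label{sec:approx}

\subsection{A tight bound for the Kolmogorov distance}

Let $d(F)=\sup_{x\ge0}|\bar F(x)-e^{-x/\mu}|$. On the INDSE class, the square
root in Daley's NBUE bound becomes a fourth root.

\begin{theorem}\label{thm:kol}
Let $F$ be INDSE, and put $\rho=\sqrt{1-\CV^2}$. Then
\begin{equation}\label{kol}
 d(F)\le1-\exp\big\{\rho-\sqrt{2\rho(1+\rho)}\big\}\le\{4(1-\CV^2)\}^{1/4}.
\end{equation}
For every $\rho\in[0,1]$, the first bound is attained by some $Y_{2,y}$.
\end{theorem}

\begin{proof}
The function $\kappa(\rho)=\sqrt{2\rho(1+\rho)}-\rho$ is increasing and is at
most $\sqrt{2\rho}$ on $[0,1]$. This gives the second inequality.

For the first, take $k=2$ and rescale so that $M_2=1$. Write $\mu=1-p^2/2$, with
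$0\le p\le1$. If $p=0$, then $F$ is exponential, so assume $p>0$. Put
$c_0=p-p^2/2$. Corollary \ref{cor:var2} gives $\rho\ge\rho_0=p^2/(2-p^2)$, and
$\kappa(\rho_0)=c_0/\mu$. It is therefore enough to prove
\[
 d(F)\le d_0:=1-e^{-c_0/\mu}.
\]
The lifetime $Y_{2,1-p}$ has $\rho=\rho_0$, and its deviation tends to $d_0$ as
$x\uparrow c_0$. So this will also prove attainment. Note that, for $k=2$, we
have $qa=\sinh s$ and $q(1+a)=\cosh s$.

\medskip\noindent\emph{Step 1: the upper deviation.}
By \eqref{dM}, the non-negative function $m(s)-\mu_s$ has derivative
$-m'(s)(\cosh s-1)$, and it tends to $p^2/2$ as $s\to\infty$. Since
$m(\infty)=1$, Fubini's theorem gives
\[
 \frac{p^2}2\ge\int_0^\infty\{m(z)-1\}\sinh z\dd z,
\]
where the integrand is non-negative. Fix $s$. For $z\le s$ we have
$m(z)\ge m(s)$. For $z\ge s$ we have $m(z)\ge m(s)(1-q^2)/(1-e^{-2z})$, because
$\phi$ is non-decreasing. Integrating only up to $-\log\zeta$, where
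$0<\zeta\le q$, we obtain
\[
 \frac{p^2}2\ge m(s)\,\frac{(1-q)(1+q-2\zeta)}{2\zeta}-\frac{(1-\zeta)^2}{2\zeta},
 \quad\text{that is,}\quad
 m(s)-1\le\frac{\zeta p^2+(q-\zeta)^2}{(1-q)(1+q-2\zeta)}.
\]
Take $\zeta=q(1-p)$, passing to the limit if $p=1$. Since $Q(s)\le sm(s)$,
\begin{equation}\label{Qup}
 Q(s)-s\le\frac{sq}{1-q}\cdot\frac{p^2(1-p+q)}{1-q+2pq}\le c_0.
\end{equation}
The last step uses $sq\le1-q$ and $p(1-p+q)\le(1-p/2)(1-q+2pq)$. The latter
inequality is linear in $q$ and holds at $q=0$ and $q=1$.

By \eqref{Qup},
\[
 \bar F(x)-e^{-x/\mu}\le e^{-(x-c_0)_+}-e^{-x/\mu}.
\]
The right side increases on $[0,c_0]$. It is non-increasing on $[c_0,\infty)$,
because $\mu\le1$ and $\mu e^{c_0/\mu}\ge\mu+c_0\ge1$. Its maximum is thus
$d_0$.

\medskip\noindent\emph{Step 2: the lower deviation.}
We show that
\begin{equation}\label{low}
 e^{-x/\mu}-\bar F(x)\le\min(p^2,e^{-1}).
\end{equation}
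We may assume $\bar F(x)<1$. If $q=e^{-s}\ge\bar F(x)$, then $Q(s)\le x$. Also
$\mu\le\mu_s$ by \eqref{dM}, so $x/\mu\ge t/u$. Letting
$q\downarrow\bar F(x)$, we see that it suffices to prove
$e^{-t/u}-q\le\min(p^2,e^{-1})$ for every $s$.

By \eqref{local}, $t\ge u-q\ge(1-q^2)/2$. Hence
\[
 1-\frac tu\le\frac qu\le\frac{2q}{1+q}\le\frac{2eq}{2+eq}\le\log(1+eq),
\]
which gives $e^{-t/u}-q\le e^{-1}$.

For the other bound, regard $t$ and $u$ as functions of $s$. We have $u\le1$ by
Theorem \ref{thm:M}. Put $\theta=e^{-t}-q\ge0$ and $\ell=-m'/m$. By \eqref{ode}
and \eqref{dM},
\[
 0\le a\ell\le1,\qquad t'=1-(a-t)\ell,\qquad u'=-\ell(\cosh s-u)\le0.
\]
Since $-\theta\le-a\ell\theta$, it follows that
\[
 \theta'=-\theta+\ell(a-t)e^{-t}\le\ell(\sinh s-te^{-t}).
\]
Let $t_0=(1-q)+(1-q)^2/2$. Expanding $\int_0^t(1-G)^2\ge0$ by \eqref{local}
gives $2(1-u)\ge t_0-t$. As $t\le s$ and $u\le1$,
\[
 te^{-t}+2(1-u)\ge qt+(t_0-t)_+\ge qt_0.
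\]
Consequently,
\[
 \{2(1-u)-\theta\}'\ge\ell\{qt_0+2(\cosh s-1)-\sinh s\}
 =\ell\,\frac{(1-q)^4}{2q}\ge0.
\]
Since $\theta\to0$ as $s\to0$, we conclude that $\theta\le2(1-u)$ for all $s$.
Finally, $u$ decreases to $\mu$, so
$e^{-t/u}-q\le\theta\le2(1-\mu)=p^2$. This proves \eqref{low}.

\medskip\noindent\emph{Step 3: comparison of the two bounds.}
As $5p^2-6p+2>0$, we have $c_0/\mu=p(2-p)/(2-p^2)\ge5p/6$. Thus
$d_0\ge1-e^{-5p/6}$. This lower bound is increasing and concave in $p$, vanishes
at $0$, and exceeds $0.39$ at $p=3/5$. It is therefore at least $0.65p\ge p^2$
for $p\le3/5$, and it exceeds $e^{-1}$ for $p\ge3/5$. So the right side of
\eqref{low} is at most $d_0$.
\end{proof}

\subsection{Power calculation}

Let $S_n=n^{-1}\sum_{i=1}^nX_i^2/\bar X^2-1$, a form of the statistic of
\citet{greenwood}. Consider the test that rejects exponentiality when $S_n$ is
below its null $\alpha$-quantile. Since $S_n\to\CV^2$, Theorem
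\ref{thm:critical} and Corollary \ref{cor:var2} show that it is consistent
against all non-exponential members of $\Cl_k$ exactly when $k\le2$. At $k=2$,
its separation rate in Kolmogorov distance is $n^{-1/8}$.

\begin{corollary}
Let $0<\varepsilon_n\le1-e^{-1}$, and let $\pi_n$ be the infimum of the power of
this test over INDSE laws with $d(F)\ge\varepsilon_n$. If
$n^{1/8}\varepsilon_n\to\infty$, then $\pi_n\to1$. If
$n^{1/8}\varepsilon_n\to0$, then $\limsup\pi_n\le\alpha$.
\end{corollary}

\begin{proof}
Under the null hypothesis, $\sqrt n(S_n-1)$ converges in law to $N(0,4)$. So the
critical value is $1+O(n^{-1/2})$. By \eqref{Qup}, every INDSE lifetime
satisfies $Q(Z)/\mu\le2Z+1$. Chebyshev's inequality then gives
$S_n-\CV^2=O_P(n^{-1/2})$ uniformly over the class. Since
$1-\CV^2\ge\varepsilon_n^4/4$ by \eqref{kol}, the first assertion follows.

For the second, take $Y_{2,1-p_n}$ with $p_n=2\varepsilon_n$. By Step 3 above,
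its distance is at least $\varepsilon_n$ for large $n$, while
$1-\CV^2=O(p_n^4)=o(n^{-1/2})$. All its moments converge to those of $Z$.
Lyapunov's central limit theorem and the delta method show that
$\sqrt n(S_n-1)$ again converges to $N(0,4)$. The power along this sequence
therefore tends to $\alpha$.
\end{proof}

\subsection{Numerical examples}

\begin{example}
The INDSE lifetime $Y_{2,1/2}$ has mean $7/8$ and $\CV^2=48/49$. Although its
coefficient of variation is about $0.99$, its distance is
$d(F)=1-e^{-3/7}\approx0.349$. Its third moment is $2247/512$, which exceeds the
exponential value $6\mu^3=2058/512$.
\end{example}

\begin{example}
The lifetime $Y_{4,1/2}$ has $\CV^2=3072/2209>1$, so it belongs to none of the
classes in \eqref{chain} and is not INDSE. Still $\Delta(F)=-3/32$, and the test
based on $\widehat\Delta^*$ detects it. For $Y_{5,2/3}$, we have
$\Delta(F)=28/1215>0$, and the power of that test tends to $0$.
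\end{example}

\section{Conclusion}

We determined how far the exponent in the INDSE class can be raised. The test of
\citet{kg} remains consistent up to exponent $4$. Third-order dominance over the
exponential law, the Laplace inequality and the bound $\CV\le1$ hold up to
exponent $2$, which is the exponent of extropy. Both thresholds are exact. We
also obtained the sharp variance bound for every exponent $k\ge2$ and the tight
Kolmogorov bound for the INDSE class. In each case, sharpness comes from a
lifetime with one atom followed by an exponential tail.

\end{document}
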